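\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The Convex and Prox-Regular Bodies on which Sweeping Processes obey a
Maximum Principle with an Adjoint of Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum Principles for sweeping processes, with an adjoint arc of bounded
variation, are known under restrictions on the corners of the set. We ask which
restrictions the principle itself imposes. Let $C$ be a fixed compact
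prox-regular set with pointed normal cones, for instance a convex body. We prove
that the principle holds for all problems on $C$, time dependent dynamics
included, if and only if $C$ is a curved polyhedron. This means that, locally,
$C$ has finitely many $C^{1,1}$ facets, which meet as the facets of the tangent
cone do and whose normals keep their ranks where they meet. In particular, the
principle fails on an intersection of two round cylinders. The positive part
extends to moving sets under a condition weaker than constant rank. It includes
the sign condition of de Pinho, Ferreira and Smirnov wherever the adjoint is
continuous. At jumps that condition can fail, and we give a replacement.
\end{abstract}

\section{Introduction}

Much work has been devoted to necessary conditions for problems governed by
Moreau's sweeping process, such as
$$
(P)\left\{\begin{array}{l}
\text{Minimize }\phi(x(T))\text{ subject to}\\[1mm]
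\quad \dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\quad u(t)\in U,
\quad\text{a.e. }t\in[0,T],\\[1mm]
\quad (x(0),x(T))\in C_0\times C_T .
\end{array}\right.
$$
For smooth sets, penalization of the normal cone leads to a Maximum Principle;
see \cite{BK}, \cite{AC} and \cite{PFS19}. De Pinho, Ferreira and Smirnov
\cite{PFS} extended it to sets $C(t)=\{x:\psi^i(t,x)\le0,\ i=1,\dots,I\}$. Their
adjoint arc $p$ has bounded variation and is driven by a finite measure $\eta^i$
for each constraint. They also state a sign condition,
$\ip{\nabla_x\psi^i}{p}\,d\eta^i\ge0$. They require of the nearly active
gradients that, for some $\rho<1$,
\begin{equation}\label{dd}
\ip{\nabla_x\psi^i}{\nabla_x\psi^j}\ge0,\qquad
\sum_{j\ne i}|\ip{\nabla_x\psi^i}{\nabla_x\psi^j}|\le\rho|\nabla_x\psi^i|^2 .
\end{equation}
Nour and Zeidan \cite{NZ}, Chamoun and Zeidan \cite{CZ} and, most recently,
Bettiol, Bruneau and Rouot \cite{BBR} do without the first inequality and admit
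more general data. All of them keep a form of the second. Optimality systems of
other kinds, which we do not study, are derived in \cite{HP} and \cite{CMNP}.

The authors of \cite{PFS} present \eqref{dd} as a limit on how nonsmooth the set
may be. We ask the converse question: \emph{if the Maximum Principle holds on a
set, what must the set look like?} We assume no description by inequalities. For
fixed compact prox-regular sets with pointed normal cones,
Theorem~\ref{class} gives a complete answer: the principle holds for all
problems exactly when the set is a \emph{curved polyhedron}
(Definitions~\ref{holds} and~\ref{curved}). Thus a local description by finitely
many smooth inequalities is a consequence of the principle. Any corner with
independent gradients is allowed, whatever its angles. Nevertheless, the
principle fails on a convex set whose gradients satisfy \eqref{dd} with
$\rho=1$. Curved polyhedra also include sets which have no description
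satisfying both the Mangasarian--Fromovitz condition and Janin's constant rank
condition \cite{Ja}.

The positive half, Theorem~\ref{main}, is proved for moving sets, with end point
constraints and without convexity of $f(t,x,U)$. It gives the sign condition of
\cite{PFS} at the continuity points of $p$, and a law for the jumps of $p$. We
prove the converse only for fixed sets, and we do not treat the nonsmooth
dynamics or free end times found in \cite{CZ,BBR}.

Both halves rest on the length of orbits of orthogonal projections. For a fixed
finite family of subspaces of $\R^n$ this length is bounded, by a theorem of
G\"unt\"urk and Thao \cite{GT}; see also Meshulam \cite{Me}. We need a version
for moving hyperplanes, and we borrow the decomposition into blocks that is
customary in that subject. The closest converse known to us concerns another
property: the stop operator of a $C^1$ convex body is locally Lipschitz in
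$W^{1,1}$ exactly when the normal is Lipschitz \cite{De,Kr}.

Section~\ref{prel} contains the assumptions and the approximating systems, and
section~\ref{apf} the approximating problems. The Maximum Principle is derived
in section~\ref{mp} and its converse in section~\ref{conv}. We end with
examples.

\section{Preliminaries}\label{prel}

\noindent{\bf Notation}

We write $N_S$ and $\partial$ for the limiting normal cone and subdifferential,
$d(x,S)$ for the distance, $\cone$ for the convex conic hull, $B_n$ for the
closed unit ball and $*$ for transposition. A function is $C^{1,1}$ if its
gradient is locally Lipschitz, and $\partial^2_x\psi$ is the Clarke Jacobian of
$\nabla_x\psi(t,\cdot)$. For $p\in BV([0,T];\R^n)$ we set $p(0-)=p(0)$,
$p(T+)=p(T)$ and $dp([a,b])=p(b+)-p(a-)$. For a unit vector $\nu$, let
$P_\nu q=q-\ip\nu q\nu$. The constant $K$ may change from line to line.

The independence of a list of vectors is measured by the Lipschitz function
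$$s(v_1,\dots,v_r)=\min_{|a|=1}|a_1v_1+\dots+a_rv_r| .$$
If $s(v_1,\dots,v_r)\ge c$, where $0<c\le1$, and $|v|\le2$, then
\begin{equation}\label{sd}
d(v,\spn\{v_1,\dots,v_r\})\le 6\,s(v_1,\dots,v_r,v)/c .
\end{equation}
This is trivial if $s(v_1,\dots,v_r,v)>c/2$. Otherwise the coefficient of $v$ in
a minimizing combination has modulus at least $c/6$.

Let $\Gamma$ be the graph of $C(\cdot)$.

\begin{definition}
A \emph{chart} is an open set $O\subset\R^{1+n}$ with finitely many (possibly
no) $C^{1,1}$ functions $\psi^i$ on $O$ such that
$$\Gamma\cap O=\{(t,x)\in O:\ t\in[0,T],\ \psi^i(t,x)\le0\text{ for all }i\}$$
and the active gradients $\nabla_x\psi^i$ are positively linearly independent on
$\Gamma\cap O$. The chart is \emph{tame} if, for every $\bar z\in\Gamma\cap O$
and every set $J$ of active indices whose gradients are linearly dependent at
$\bar z$, there is $K$ with
\begin{equation}\label{tame}
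s\big(\nabla_x\psi^i(z):i\in J\big)\le K\sum_{i\in J}|\psi^i(z)|
\quad\text{for all }z\in\Gamma\text{ near }\bar z .
\end{equation}
\end{definition}

\noindent{\bf Assumptions on the data of $(P)$}
\begin{itemize}
\item[H1:] The sets $C(t)$ are nonempty and compact, $C(\cdot)$ is Lipschitz,
and for some $\sigma\ge0$
\begin{equation}\label{prox}
\ip\zeta{y-x}\le\sigma|\zeta||y-x|^2
\quad\text{for all }x,y\in C(t),\ \zeta\in N_{C(t)}(x).
\end{equation}
\item[H2:] The graph $\Gamma$ is covered by tame charts.
\item[H3:] The function $f$ is continuous and $C^1$ in $x$, and $f$ and
$\nabla_xf$ are bounded. The set $U$ is compact, $C_0\subset C(0)$ and
$C_T\subset\R^n$ are closed, and $\phi$ is Lipschitz.
\end{itemize}

Condition \eqref{tame} is void when the active gradients are independent, as
they are in \cite{PFS}. Under the constant rank condition its left side
vanishes. In any chart, $N_{C(t)}(x)$ consists of the vectors
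$\zeta=\sum\lambda_i\nabla_x\psi^i(t,x)$ with $\lambda_i\ge0$ and $i$ active,
and on compact parts of the chart
\begin{equation}\label{mf}
\textstyle\sum\lambda_i\le K|\zeta| .
\end{equation}
It is standard that H1 holds when the sets are nonempty and $\Gamma$ is compact
and lies in one chart.

Under H1 and H3, each pair $w=(x_0,u)$, with $x_0\in C(0)$ and $u$ a control,
determines a unique trajectory $x^w$, and its \emph{reaction} $\zeta=f-\dot x^w$
is bounded independently of $w$ \cite{ET}. Put
$$d_W(w,w')=|x_0-x_0'|+\operatorname{meas}\{t:u(t)\ne u'(t)\}.$$
By \eqref{prox} and Gronwall's lemma, $\|x^w-x^{w'}\|_\infty\le Kd_W(w,w')$.

Assume H1--H3 until the end of section~\ref{mp}, and fix an optimal process
$(\hat x,\hat u)$. Divide $[0,T]$ into finitely many closed intervals, called
\emph{pieces}, and attach to each a tame chart containing the graph of $\hat x$
over it. List the functions of all these charts as $\psi^1,\dots,\psi^I$, and
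let $T^i$ be the piece of $\psi^i$. Terms with index $i$ are taken to be zero
outside $T^i$. In the setting of \cite{PFS} there is a single piece.

Take $\delta>0$ such that the tube $|x-\hat x(t)|\le3\delta$ over each piece
lies in its chart. After rescaling the $\psi^i$, we have
$|\nabla_x\psi^i|\le1$ there. Let $W$ be a closed $d_W$-ball of pairs with
$x_0\in C_0$, centred at $\hat w=(\hat x(0),\hat u)$, on which
$\|x^w-\hat x\|_\infty\le\delta$. It is a complete metric space. For $w\in W$,
let $x^w_\gamma$ solve
\begin{equation}\label{pen}
\dot x=f(t,x,u)-\sum_i\gamma\max\{\psi^i(t,x),0\}\nabla_x\psi^i(t,x),
\qquad x(0)=x_0 .
\end{equation}

\begin{theorem}\label{appr}
There are $K>0$ and $c\in]0,1]$ such that the following holds for all large
$\gamma$ and all $w\in W$, with $x_\gamma=x_\gamma^w$.
\begin{itemize}
\item[(a)] We have $d(x_\gamma(t),C(t))\le K/\gamma$,
$\psi^i(t,x_\gamma(t))\le K/\gamma$ on $T^i$, and
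$\|x_\gamma-x^w\|_\infty^2\le K/\gamma$.
\item[(b)] Let the times $t_1,\dots,t_r$ and the indices $i_1,\dots,i_r$ belong
to one piece, with $\psi^{i_l}(t_l,x_\gamma(t_l))\ge0$. Then the gradients
$\nabla_x\psi^{i_l}(t_l,x_\gamma(t_l))$ have norm at least $c$, and their
normalizations $\nu_l$ satisfy
\begin{equation}\label{gapt}
s(\nu_1,\dots,\nu_r)\ge c\quad\text{or}\quad
c\,s(\nu_1,\dots,\nu_r)\le\diam\{t_l\}+1/\gamma .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) We argue as long as $|x_\gamma-\hat x|\le2\delta$ and $d=d(x_\gamma,C(t))$
is small. The resulting bounds show that this lasts until $T$. Suppose $d>0$,
let $y$ be a nearest point of $C(t)$, and write
$x_\gamma-y=d\sum\lambda_i\nabla_x\psi^i(t,y)$ with $i$ active at $y$. Then
$\sum\lambda_i\psi^i(t,x_\gamma)\ge d-Kd^2$, so \eqref{mf} gives
$d/K\le\max_i\psi^i(t,x_\gamma)\le Kd$. For any $y'\in C(t)$ in the tube,
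\begin{equation}\label{tay}
\ip{\nabla_x\psi^i(t,x_\gamma)}{x_\gamma-y'}
\ge\psi^i(t,x_\gamma)-K|x_\gamma-y'|^2 .
\end{equation}
Taking $y'=y$ and using that $C(\cdot)$ is Lipschitz, we get
$\dot d\le K-\gamma d/K$. This proves the first two bounds. In particular the
coefficients $\gamma\max\{\psi^i,0\}$ are bounded. By \eqref{prox}, the reaction
$\zeta$ of $x^w$ satisfies
$\ip\zeta{x_\gamma-x^w}\le K/\gamma+K|x_\gamma-x^w|^2$. Together with
\eqref{tay} for $y'=x^w$, this gives
$\frac d{dt}|x_\gamma-x^w|^2\le K|x_\gamma-x^w|^2+K/\gamma$, and the third bound
follows.

(b) The bound on the norms follows from (a) and compactness, since active
gradients do not vanish. If \eqref{gapt} holds for no $c$, there are lists with
$\gamma\to\infty$, $0<s\to0$ and $\eps:=\diam\{t_l\}+1/\gamma=o(s)$. Then
$r\le n$. The arcs $x_\gamma$ are uniformly Lipschitz, so we may assume that the
indices are fixed and that the points $(t_l,x_\gamma(t_l))$ tend to one
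$\bar z\in\Gamma$. There the indices are active and the list of gradients is
dependent. Some $z\in\Gamma$ lies within $K\eps$ of all the points, and
$|\psi^{i_l}(z)|\le K\eps$ by (a). Now \eqref{tame} gives $s\le K\eps$; if an
index is repeated, this bound is immediate. This is a contradiction.
\end{proof}

\section{Approximating Optimal Control Problems}\label{apf}

We treat the end point constraint by Clarke's device \cite{Cl}. Applying
Ekeland's theorem before penalizing, and again afterwards, avoids any convexity
assumption. Let $\eps_k=2^{-k}$ and
$$h_k(y)=\max\{\phi(y)-\phi(\hat x(T))+\eps_k^2,\ d(y,C_T)\}.$$
The function $J(w)=h_k(x^w(T))$ is continuous and positive on $W$, and
$J(\hat w)=\eps_k^2$. Hence some $w'$ with $d_W(w',\hat w)\le\eps_k$ minimizes
$J+\eps_kd_W(\cdot,w')$.

The continuous functions $J_\gamma(w)=h_k(x^w_\gamma(T))$ tend uniformly to $J$.
So there is $w''$, with $d_W(w'',w')\le2\sup|J_\gamma-J|/\eps_k$, which
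minimizes $J_\gamma+\eps_kd_W(\cdot,w')+\eps_kd_W(\cdot,w'')$. Choose
$\gamma=\gamma_k\ge k$ so large that $d_W(w'',\hat w)\le2\eps_k$ and
$J_\gamma(w'')>0$, and call this point $w_k$. By the triangle inequality it
solves
$$(AP_k)\qquad\text{Minimize }h_k(x^w_{\gamma_k}(T))+2\eps_kd_W(w,w_k)
\text{ over }w\in W .$$
Let $(x_k,u_k)$ be the corresponding process of \eqref{pen}. Then
$x_k\to\hat x$ uniformly and, for a.e.\ $t$, $u_k(t)=\hat u(t)$ for all large
$k$. A subscript $k$ denotes evaluation along this process. Set
$\xi_k^i=\gamma_k\max\{\psi^i_k,0\}$, so that $0\le\xi^i_k\le K$.

\begin{proposition}\label{nco}
For large $k$ there are $\lambda_k\in[0,1]$, an absolutely continuous $p_k$, and
measurable $H^i_k(t)\in\partial_x^2\psi^i(t,x_k(t))$ and
$\theta_k^i(t)\in[0,1]$, with $\theta^i_k=0$ where $\psi^i_k<0$ and
$\theta^i_k=1$ where $\psi^i_k>0$, such that
\begin{itemize}
\item[(a)] $\dot p_k=-(\nabla_xf_k)^*p_k+\sum_i\xi_k^iH_k^ip_k
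+\sum_i\gamma_k\theta_k^i\ip{\nabla_x\psi_k^i}{p_k}\nabla_x\psi^i_k$;
\item[(b)] $\ip{p_k}{f(t,x_k,u)}\le\ip{p_k}{f_k}+2\eps_k$ for all $u\in U$,
a.e.\ $t$;
\item[(c)] $p_k(0)\in N_{C_0}(x_k(0))+2\eps_kB_n$ and
$-p_k(T)\in\lambda_k\partial\phi(x_k(T))+(1-\lambda_k)v_k$, where, if
$\lambda_k<1$, $v_k$ is a unit normal to $C_T$ at a point nearest to $x_k(T)$.
\end{itemize}
\end{proposition}

\begin{proof}
Add the state $\int_0^t1_{\{u\ne u_k\}}$. For large $k$ the process is then a
strong local minimizer of a Mayer problem with Lipschitz dynamics and a free
right end point. The nonsmooth Maximum Principle \cite[Theorem 6.2.1]{Vi} holds
with cost multiplier one. It gives $-\dot p_k$ in the Clarke subdifferential of
the Hamiltonian in $x$, the maximum condition, and transversality in terms of
limiting objects. The sum and product rules and a measurable selection yield
(a), and the maximum condition yields (b). For (c) use the rule for a maximum.
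Since $h_k(x_k(T))>0$, the distance can be active in $h_k$ only if
$x_k(T)\notin C_T$.
\end{proof}

\section{The Maximum Principle under H1--H3}\label{mp}

The last term in Proposition~\ref{nco}(a) is the one estimated in \cite{PFS} by
diagonal dominance. We regard it as an average of successive projections.

\begin{lemma}\label{disc}
Let $\nu_1,\dots,\nu_N$ be unit vectors, $\omega_j\ge0$ and $c\in]0,1]$. For an
interval $S$ of indices put $\omega(S)=\sum_{j\in S}\omega_j$. Assume that, for
every $S$, each list taken from $\{\nu_j:j\in S\}$ has $s\ge c$ or
$cs\le\omega(S)$. If $|q_0|\le1$ and $q_j=P_{\nu_j}q_{j-1}$, then
$$\sum_j|q_j-q_{j-1}|\le K\Big(\max_j|q_j-q_{j-1}|+\sum_j\omega_j\Big),$$
where $K$ depends only on $n$ and $c$.
\end{lemma}

\begin{proof}
Call a list \emph{robust} if $s\ge c$. The \emph{rank} of $S$ is the greatest
length of a robust list in $S$; it is at most $n$. If $L$ is the span of a
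robust list of that length, \eqref{sd} gives
\begin{equation}\label{near}
d(\nu_j,L)\le K\omega(S),\qquad j\in S .
\end{equation}
Let $V(S)$ and $M(S)$ be the sum and the maximum of $|q_j-q_{j-1}|$ over
$j\in S$. We prove $V(S)\le K(M(S)+\omega(S))$ by induction on the rank $r$ of
$S$. Rank zero means that $S$ is empty.

Cut $S$, from left to right, into shortest intervals $S_1,\dots,S_b$ of rank $r$
and a remainder of smaller rank. The induction hypothesis covers the remainder,
and also each $S_a$ without its last index. Writing $V_a$, $M_a$, $\Omega_a$ for
$V(S_a)$, $M(S_a)$, $\omega(S_a)$, we thus have
\begin{equation}\label{blk}
V_a\le K(M_a+\Omega_a).
\end{equation}
Let $L_a$ be spanned by a robust list of length $r$ in $S_a$. Let $d_a$ and
$e_a$ be the norms of the $L_a$-components of the vectors entering and leaving
$S_a$. Each $\nu_j$ is orthogonal to $q_j$, which lies within $V_a$ of the
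entering vector. By robustness, $d_a\le KV_a$.

Across $S_a$ the number $|q_j|^2$ drops by at least $M_a^2$. By \eqref{near},
the component orthogonal to $L_a$ moves by at most $K\Omega_aV_a$. Hence
$e_a^2\le d_a^2-M_a^2+K\Omega_aV_a$, and \eqref{blk} gives
$$e_a^2+V_a^2/K\le d_a^2+K\Omega_a^2 .$$
It follows that $V_a\le K(d_a+\Omega_a)$ and, since $d_a\le KV_a$, that
$e_a\le\vartheta d_a+K\Omega_a$ with a constant $\vartheta<1$.

The interval $S_a\cup S_{a+1}$ has rank $r$ too. By \eqref{near} and robustness,
every unit vector of $L_{a+1}$ is within $K(\Omega_a+\Omega_{a+1})$ of $L_a$.
Therefore $d_{a+1}\le\vartheta d_a+K(\Omega_a+\Omega_{a+1})$. Summing, we obtain
$\sum V_a\le K(d_1+\omega(S))$. Finally, $d_1\le KV_1\le K(M(S)+\omega(S))$.
\end{proof}

\begin{lemma}\label{cont}
On $[t',t'']$, let $\nu^i(t)$ be measurable unit vectors and
$a^i(t)\in[0,\gamma]$ measurable, $i=1,\dots,I$. Assume \eqref{gapt} for all
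lists $\nu_l=\nu^{i_l}(t_l)$ with $a^{i_l}(t_l)>0$. If
$\dot q=-\sum a^i\ip{\nu^i}q\nu^i$ and $|q(t')|\le1$, then
$$\int_{t'}^{t''}\sum_ia^i|\ip{\nu^i}q|\,dt
\le K\Big(\sqrt{|q(t')|^2-|q(t'')|^2}+t''-t'\Big),$$
where $K$ depends only on $n$, $I$ and $c$.
\end{lemma}

\begin{proof}
Take independent Poisson processes with intensities $a^i(t)$. Start from
$Z(t')=q(t')$, and apply $P_{\nu^i(t)}$ to $Z$ at each point $t$ of the $i$-th
process. By the compensation formula, $\mathbb EZ$ solves the equation of $q$,
so $\mathbb EZ=q$. By the same formula, the expected total length of the jumps
is
$$\int\sum_ia^i\,\mathbb E|\ip{\nu^i}Z|\,dt\ \ge\ \int\sum_ia^i|\ip{\nu^i}q|\,dt.$$
Let $t_1<\dots<t_N$ be the points of the processes and $t_0=t'$. Almost surely
Lemma~\ref{disc} applies with $\omega_j=t_j-t_{j-1}+1/\gamma$, and
$\mathbb E\sum\omega_j\le(1+I)(t''-t')$. The largest jump $M$ satisfies
$M^2\le|q(t')|^2-|Z(t'')|^2$. By Jensen's inequality,
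$(\mathbb EM)^2\le|q(t')|^2-|q(t'')|^2$.
\end{proof}

We now take limits in Proposition~\ref{nco}. Write its adjoint equation as
$$\dot p_k=b_k+\sum_ia_k^i\ip{\nu_k^i}{p_k}\nu_k^i,\qquad
a^i_k=\gamma_k\theta^i_k|\nabla_x\psi^i_k|^2\in[0,\gamma_k],$$
where $\nu^i_k$ is the normalized gradient and $|b_k|\le K|p_k|$. Then
$\frac d{dt}|p_k|\ge-|b_k|$. Since $p_k(T)$ is bounded, so are $p_k$ and $b_k$.
Fix $K_0\ge1+\sup_k\|b_k\|_\infty$ and set $E_k(t)=|p_k(t)|+K_0t$, so that
$\dot E_k\ge1$. We claim that, for all $t'<t''$,
\begin{equation}\label{key}
\int_{t'}^{t''}\Big(|\dot p_k|
+\sum_i\gamma_k\theta^i_k|\ip{\nabla_x\psi^i_k}{p_k}|\Big)dt
\le K\sqrt{E_k(t'')-E_k(t')} .
\end{equation}
It suffices to prove this within one piece. There Theorem~\ref{appr}(b) allows
us to use Lemma~\ref{cont} in reversed time. Split $p_k$ into the solution $q$
of the equation without $b_k$, with $q(t'')=p_k(t'')$, and the variation of
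constants integral. We have $|q(t'')|-|q(t')|\le E_k(t'')-E_k(t')$, so the lemma
bounds the contribution of $q$ as required. By the lemma and linearity, the
integral contributes at most $K\int_{t'}^{t''}|b_k|\,dt$. The claim follows.

Pass to a subsequence. By \eqref{key} and Helly's theorem, $p_k\to p\in BV$
pointwise and $\dot p_k\,dt\to dp$ weakly-$*$. Moreover $\lambda_k\to\lambda$,
and in the weak-$*$ sense
$$\xi^i_k\to\xi^i,\qquad \xi^i_kH^i_k\to\xi^iH^i,\qquad
\gamma_k\theta^i_k\ip{\nabla_x\psi^i_k}{p_k}\,dt\to d\eta^i .$$
Here $H^i(t)\in\partial^2_x\psi^i(t,\hat x(t))$, because the Clarke Jacobian is
convex valued and upper semicontinuous in $x$. Both $\xi^i$ and $\eta^i$ vanish
outside
$$A^i=\{t\in T^i:\psi^i(t,\hat x(t))=0\}.$$
The state equation and the three conclusions of Proposition~\ref{nco} pass to
the limit. If $\lambda=0$, then $|p(T)|=1$. Since $\xi^i_k\le K\theta^i_k$,
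\eqref{key} gives $\int\xi^i_k|\ip{\nabla_x\psi^i_k}{p_k}|\,dt\le K/\gamma_k$.
Hence $\xi^i\ip{\nabla_x\hat\psi^i}p=0$ a.e., a hat denoting evaluation along
$(\hat x,\hat u)$.

Next, let $p$ be continuous at $t\in A^i$, with
$\ip{\nabla_x\hat\psi^i(t)}{p(t)}\ne0$. By \eqref{key}, the upper limit in $k$
of the oscillation of $p_k$ on $[t-\eps,t+\eps]$ tends to zero with $\eps$. So
on a fixed neighbourhood of $t$ the functions $\ip{\nabla_x\psi^i_k}{p_k}$ have,
for large $k$, the sign of $\ip{\nabla_x\hat\psi^i(t)}{p(t)}$. Therefore
$\eta^i$ has that sign there.

It remains to describe the jumps. Fix $t$, and let $\bar\nu^i$ be the normalized
vectors $\nabla_x\hat\psi^i(t)$, for the indices with $t\in A^i$. Let
$\mathcal S(t)$ be the closure of the set of finite products of the matrices
$$\mathrm{Id}-\theta\,\bar\nu^i(\bar\nu^i)^*,\qquad\theta\in[0,1],$$
the empty product included. This set is compact and stable under transposition.
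Put $[t',t'']=[t-\eps,t+\eps]\cap[0,T]$. For small $\eps$ and large $k$, only
these indices act on $[t',t'']$, and $|\nu^i_k-\bar\nu^i|\le K\eps$. Let
$\dot v=-\sum a^i_k\ip{\bar\nu^i}v\bar\nu^i$ with $|v(t')|=1$. Then
$$\frac d{dt}\ip{p_k}v=\ip{b_k}v+\sum_ia^i_k\Big(
\ip{\nu^i_k}{p_k}\ip{\nu^i_k-\bar\nu^i}v
+\ip{\nu^i_k-\bar\nu^i}{p_k}\ip{\bar\nu^i}v\Big).$$
Lemma~\ref{cont} applies to $v$, since $s$ takes finitely many values on lists
of the $\bar\nu^i$. With \eqref{key}, the right side has integral $O(\eps)$.
Thus $|p_k(t')-\Phi^*p_k(t'')|\le K\eps$, where $\Phi$ is the transition matrix
of $v$ from $t'$ to $t''$. Over a step of length $h$ the transition matrix is
$\prod_i\big(\mathrm{Id}-(\int a^i_k)\,\bar\nu^i(\bar\nu^i)^*\big)+O(h^2)$, for
fixed $k$. Hence $\Phi\in\mathcal S(t)$. Letting $k\to\infty$ and then
$\eps\to0$, we get $p(t-)\in\mathcal S(t)p(t+)$.

We have proved the following.

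\begin{theorem}\label{main}
Assume H1--H3, and let $(\hat x,\hat u)$ solve $(P)$. For any choice of pieces
and tame charts as in section~\ref{prel}, there are $\lambda\ge0$,
$p\in BV([0,T];\R^n)$, measurable
$H^i(t)\in\partial^2_x\psi^i(t,\hat x(t))$, nonnegative $\xi^i\in L^\infty$ and
finite signed measures $\eta^i$, with $\xi^i$ and $\eta^i$ null outside $A^i$,
such that
\begin{itemize}
\item[\bf a)] $\lambda+|p(T)|\ne0$;
\item[\bf b)] $\dot{\hat x}=\hat f-\sum_i\xi^i\nabla_x\hat\psi^i$ a.e.;
\item[\bf c)] $dp=-(\nabla_x\hat f)^*p\,dt+\sum_i\xi^iH^ip\,dt
+\sum_i\nabla_x\hat\psi^i\,d\eta^i$;
\item[\bf d)] $\xi^i\ip{\nabla_x\hat\psi^i}p=0$ a.e., for each $i$;
\item[\bf e)] each measure $\ip{\nabla_x\hat\psi^i}p\,d\eta^i$ is nonnegative on
the set of continuity points of $p$, and $p(t-)\in\mathcal S(t)p(t+)$ for
all $t$;
\item[\bf f)] $\ip{p(t)}{f(t,\hat x(t),u)}\le\ip{p(t)}{\hat f(t)}$ for all
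$u\in U$, a.e.\ $t$;
\item[\bf g)] $p(0)\in N_{C_0}(\hat x(0))$ and
$-p(T)\in\lambda\partial\phi(\hat x(T))+N_{C_T}(\hat x(T))$.
\end{itemize}
\end{theorem}

For $C^2$ functions, $H^i=\nabla_x^2\hat\psi^i$. If $\hat x(T)$ is interior to
$C_T$, then a) and g) allow us to take $\lambda=1$.

\section{The Converse}\label{conv}

From now on $C(t)\equiv C$ is a \emph{body}: a nonempty compact set which
satisfies \eqref{prox} and whose normal cones contain no line. Compact convex
sets with interior points are bodies, and so are compact sets covered by charts.

Near each boundary point, a body is the epigraph of a Lipschitz function in
suitable orthonormal coordinates \cite{Ro}. By \eqref{prox} this function is
semiconvex. Call $(x,\nu)$ a \emph{regular pair} if $|\nu|=1$ and $N_C(x)$ is
the ray through $\nu$, and let $\mathcal N$ be the closure of the set of regular
pairs. The gradient formula \cite[Theorem 2.5.1]{Cl} gives
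\begin{equation}\label{gen}
N_C(x)=\cone\{\nu:(x,\nu)\in\mathcal N\},\qquad x\in\partial C .
\end{equation}

We need a form of the principle which does not mention constraints. We keep only
a weak part of Theorem~\ref{main}, which makes the converse stronger.

\begin{definition}\label{holds}
The Maximum Principle \emph{holds on} $C$ if there is $\kappa\ge0$ with the
following property. For every problem $(P)$ on $C$ satisfying H3 and every
solution $(\hat x,\hat u)$, with reaction $\zeta$, there are $\lambda\ge0$ and
$p\in BV$ satisfying a), f), g) and
\begin{equation}\label{weak}
dp=\big(-(\nabla_x\hat f)^*p+h\big)dt+d\mu,\qquad
|h|\le\kappa|\zeta||p|\ \text{ a.e.}
\end{equation}
Here $\mu$ is a finite vector measure with
$\frac{d\mu}{d|\mu|}(t)\in\spn N_C(\hat x(t))$ for $|\mu|$-a.e.\ $t$.
\end{definition}

By \eqref{mf}, conditions b) and c) imply \eqref{weak}, with $\kappa$ depending
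only on the functions $\psi^i$. This applies in particular to the conclusions of
\cite[Theorem 4.1]{PFS}.

\begin{definition}\label{curved}
A body $C$ is a \emph{curved polyhedron} if, in a neighbourhood of each
$\bar x\in\partial C$, it is given by $C^{1,1}$ inequalities
$g^1\le0,\dots,g^r\le0$, all active at $\bar x$, with the following properties.
The vectors $n_i=\nabla g^i(\bar x)$ generate the extreme rays of $N_C(\bar x)$,
one for each ray. For every $x\in C$ in the neighbourhood, with active set
$I(x)$,
\begin{itemize}
\item[(F)] $Q(x):=\cone\{n_i:i\in I(x)\}$ is a face of $N_C(\bar x)$;
\item[(R)] for each $J\subset I(x)$, the families $\{\nabla g^i(x)\}_{i\in J}$
and $\{n_i\}_{i\in J}$ have the same rank.
\end{itemize}
\end{definition}

Here $\cone\emptyset=\{0\}$. Note that (R) concerns only points of $C$ at which
the facets in $J$ meet. We pass from the first definition to the second through
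an inequality for the normals.

\begin{proposition}\label{nec}
If the Maximum Principle holds on a body $C$, there is $c\in]0,1]$ such that
every finite list of pairs $(x_l,\nu_l)\in\mathcal N$ satisfies
\begin{equation}\label{gap}
s(\nu_1,\dots,\nu_r)\ge c\quad\text{or}\quad
c\,s(\nu_1,\dots,\nu_r)\le\diam\{x_l\}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that no such $c$ exists, and let $\kappa$ be given. We construct a
problem with a solution that has no multipliers.

\emph{Step 1: an orbit of infinite length.} The failure of \eqref{gap} is an
open condition. So there are lists of regular pairs, numbered by $k$, with
values $0<s_k\to0$ of $s$ and diameters $\delta_k=o(s_k)$. They have at most $n$
members. A unit singular vector $v_k$ for the singular value $s_k$ satisfies
\begin{equation}\label{sv}
|\ip\nu{v_k}|\le s_k,\qquad
s_k|\ip{v_k}q|\le\sqrt n\,\max_\nu|\ip\nu q|\quad(q\in\R^n),
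\end{equation}
where $\nu$ runs over the $k$-th list. After passing to a subsequence, the lists
tend to a point $\bar x$ with summable distances, they lie in a small
neighbourhood of $\bar x$, and
$$\sum_k\delta_k/s_k<\infty,\qquad
\sum_k\big(\sqrt{2ns_k}+|v_{k+1}-v_k|\big)\le\tfrac14 .$$
Run through the first list $\lceil1/s_1\rceil$ times, then through the second
$\lceil1/s_2\rceil$ times, and so on. Stage $k$ has at most $2n/s_k$ terms. This
produces regular pairs $(y_j,\nu_j)$, $j\ge1$, with $\sum|y_{j+1}-y_j|<\infty$.

Put $q_0=v_1$ and $q_j=P_{\nu_j}q_{j-1}$. In stage $k$ we have
$|q_j-v_k|^2\le|q_{j-1}-v_k|^2+s_k^2$. Hence $|q_j-v_k|\le1/4$ throughout stage
$k$, for every $k$. We claim that
\begin{equation}\label{inf}
\tilde q_j\perp\nu_j\text{ and }|\tilde q_j-q_j|\le\tfrac14\text{ for all }j\ge1
\quad\Longrightarrow\quad\sum_j|\tilde q_{j+1}-\tilde q_j|=\infty .
\end{equation}
Indeed, let $j$ be the first index of a run in stage $k$. Then
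$\ip{v_k}{\tilde q_j}\ge1/2$, so by \eqref{sv} some $\nu$ of the list has
$|\ip\nu{\tilde q_j}|\ge s_k/(2\sqrt n)$. During the run the sequence visits
$\nu^\perp$. Each stage therefore contributes at least $1/(2\sqrt n)$.

\emph{Step 2: the problem.} Choose small summable $\tau_j>0$ with
$\exp(2\kappa\sum\tau_j)\le5/4$, such that the segment $[z_j,y_j[$, where
$z_j=y_j-\tau_j\nu_j$, lies in $\operatorname{int}C$. Join $z_j$ to $z_{j-1}$ in
$\operatorname{int}C$ by three segments of total length at most
$K|z_j-z_{j-1}|$: in the epigraph, go up, across and down. To each $j$ we assign
the following \emph{moves}, in this order:
\begin{itemize}
\item a push, with vector $(3+u)\tau_j\nu_j$, where $u\in U=[-1,1]$;
\item a retreat, with vector $-\tau_j\nu_j$;
\item if $j>1$, the vectors of the three segments from $z_j$ to $z_{j-1}$.
\end{itemize}
The lengths of all the moves are summable. We can thus give them consecutive
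time intervals which fill $]0,1]$, larger $j$ coming earlier, so that length
divided by duration tends to zero as $j\to\infty$. On the interval of a move,
let $f(t,x,u)$ be its vector multiplied by the tent function with integral one.
Put $f=0$ at $t=0$. Then $f$ is continuous, affine in $u$ and independent of
$x$. Take
$$T=1,\qquad C_0=\{\bar x\},\qquad C_T=C,\qquad\phi(x)=-\ip{q_0}x .$$
For any control, the $j$-th push carries $z_j$ to $y_j$, and the rest of it is
absorbed by the normal cone. The arc so described tends to $\bar x$ as
$t\downarrow0$, so it is the trajectory. It ends at
$z_1\in\operatorname{int}C$ for every control. Hence $\hat u=0$ is optimal.

\emph{Step 3: the adjoint.} Let $(\lambda,p)$ be as in Definition~\ref{holds}.
By a) and g) we may assume $\lambda=1$ and $p(1)=q_0$. Between contacts with
$\partial C$, $p$ is constant by \eqref{weak}. Let $\tilde q_j$ be its value
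just before the contact at $y_j$, and $\tilde q_0=q_0$. Condition f) gives
$\ip p{\nu_j}=0$ a.e.\ during the $j$-th push. As the push starts in the
interior, $\tilde q_j\perp\nu_j$.

Across the contact at $y_j$ the function $P_{\nu_j}p$ is absolutely continuous.
Its derivative is at most $\kappa|\zeta||P_{\nu_j}p|$ in norm, and
$\int|\zeta|\,dt=2\tau_j$ there. Hence
$$|\tilde q_j-P_{\nu_j}\tilde q_{j-1}|\le(e^{2\kappa\tau_j}-1)|\tilde q_{j-1}|,$$
and so $1+|\tilde q_j-q_j|\le e^{2\kappa\tau_j}(1+|\tilde q_{j-1}-q_{j-1}|)$.
Thus $|\tilde q_j-q_j|\le1/4$ for all $j$. By \eqref{inf}, $p$ has infinite
variation, a contradiction.
\end{proof}

The multiplicity of optimal controls plays no role here. Adding $\int u^2dt$ to
the cost makes $\hat u=0$ the only one, and the maximum condition still gives
$\ip p{\nu_j}=0$.

\begin{proposition}\label{struct}
A body satisfying \eqref{gap} is a curved polyhedron.
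\end{proposition}

\begin{proof}
Fix $\bar x\in\partial C$. We work in a neighbourhood of $\bar x$, which we
shrink finitely many times.

\emph{Step 1: the facets.} Let $(x,\nu),(x',\nu')\in\mathcal N$ with
$|\nu-\nu'|\le c$. Then $s(\nu,\nu')=|\nu-\nu'|/\sqrt2<c$. By \eqref{gap}, and
then \eqref{prox} at both points,
\begin{equation}\label{wh}
|\nu-\nu'|\le K|x-x'|,\qquad|\ip\nu{x'-x}|\le K|x'-x|^2 .
\end{equation}
So the normals paired with $\bar x$ are more than $c$ apart, and there are
finitely many of them, $n_1,\dots,n_r$. Over a small closed ball around
$\bar x$, each pair $(x,\nu)\in\mathcal N$ has $|\nu-n_i|\le c/2$ for exactly
one $i$. Let $F_i$ be the compact set of the points $x$ so obtained, and
$\nu_i(x)$ their normals.

By \eqref{wh} and Whitney's extension theorem \cite[Ch.~VI, Theorem 4]{St},
there is a $C^{1,1}$ function $g$ with $g=0$ and $\nabla g=\nu_i$ on $F_i$. By
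\eqref{prox}, $g\le Kd(\cdot,F_i)^2$ on $C$. The regularized distance $\Delta$
to $F_i$ \cite[Ch.~VI, Theorem 2]{St} is comparable to $d(\cdot,F_i)$, and
$\Delta^2$ is $C^{1,1}$. For large $K'$, the function $g^i=g-K'\Delta^2$ is
negative on $C\setminus F_i$, and has value $0$ and gradient $\nu_i$ on $F_i$.

Let $y\notin C$ be near $\bar x$, with nearest point $x\in C$ and $d=|y-x|$. By
\eqref{gen}, $y-x=d\sum_{i\in I(x)}\lambda_i\nabla g^i(x)$ with
$\lambda_i\ge0$. The $\lambda_i$ are bounded, because $N_C(\bar x)$ is pointed.
Then $\sum\lambda_ig^i(y)\ge d-Kd^2>0$. So the inequalities $g^i\le0$ describe
$C$ near $\bar x$.

Independent families of gradients stay independent near $\bar x$. Dependent ones
keep $s<c$, so by \eqref{gap} they are dependent at any point of $C$ where they
are all active. This proves (R).

\emph{Step 2: two estimates.} Let $x\in C$ and let $n_i$ generate an extreme ray
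of $Q(x)$. There is a vector $v$ with $\ip{n_i}v>0>\ip{n_l}v$ for all
$l\in I(x)\setminus\{i\}$. Finitely many such $v$ suffice, and the inequalities
persist for the gradients near $\bar x$. Moving along $v$ until $g^i$ vanishes,
we obtain
\begin{equation}\label{e1}
d(y,F_i)\le K|g^i(y)|\qquad\text{for }y\in C\text{ near }x .
\end{equation}
Next, let $\{n_i\}_{i\in B}$ be independent and let $n_l$ lie in their span.
Apply \eqref{gap} at the points of $F_i$, $i\in B\cup\{l\}$, nearest to $y$.
With \eqref{sd} this gives, for $y$ near $\bar x$,
\begin{equation}\label{e2}
d\big(\nabla g^l(y),\spn\{\nabla g^i(y):i\in B\}\big)
\le K\sum_{i\in B\cup\{l\}}d(y,F_i).
\end{equation}

\emph{Step 3: facets which meet continue to meet.} Let $x\in\partial C$, let
$E\subset I(x)$ index the extreme rays of $Q(x)$, and let $B\subset E$ index a
basis of $\spn Q(x)$. Let $\chi$ be a $C^1$ curve in the manifold
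$M_B=\{g^i=0,\ i\in B\}$, with $\chi(0)=x$. We claim that $\chi(t)\in C$ and
$Q(\chi(t))=Q(x)$ for small $t>0$.

Let $y$ solve the sweeping process $\dot y=\dot\chi-\zeta$, $\zeta\in N_C(y)$,
$y(0)=x$, and put
$$\varphi=|y-\chi|+\sum_{i\in E}|g^i(y)| .$$
For small $t$ we have $I(y)\subset I(x)$, and by \eqref{e1},
$d(y,F_l)\le K\varphi$ for $l\in E\cup I(y)$. Since
$\dot\chi\perp\nabla g^i(\chi)$ for $i\in B$, \eqref{e2} gives
$|\ip{\nabla g^l(y)}{\dot\chi}|\le K\varphi$ for these $l$. Also
$\ip\zeta{\dot y}=0$ a.e., because $g^l(y(\cdot))$ is maximal when $l$ is
active. Hence $|\zeta|^2=\ip\zeta{\dot\chi}\le K|\zeta|\varphi$. It follows that
$\dot\varphi\le K\varphi$, so $\varphi=0$. Thus $\chi=y\in C$ and
$E\subset I(\chi)\subset I(x)$, which proves the claim.

\emph{Step 4: proof of (F).} There are finitely many cones $Q(x)$, so we may
assume that each occurs at points arbitrarily close to $\bar x$. Suppose that
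some of them are not faces of $N_C(\bar x)$, and let $Q$ be maximal among these.
Let $G$ be the smallest face containing $Q$, and let $D$ index the extreme rays
of $G$. Choose $B$ for $Q$ as in Step 3.

A face $Q(y)\supset Q$ contains $G$, which forces $D\subset I(y)$. So by
maximality, if $Q(y)\supset Q$ and $g^j(y)<0$ for some $j\in D$, then $Q(y)=Q$.
The conditions $y\in C$ and $Q(y)\supset Q$ are closed. With Step 3 we obtain:
\begin{itemize}
\item[($*$)] Let $\chi$ be a $C^1$ curve in $M_B$ starting at $x\in C$ with
$Q(x)=Q$, and let $j\in D$. If $g^j(\chi(t))<0$ for $0<t<t_1$, then
$\chi(t)\in C$ and $Q(\chi(t))=Q$ for $0\le t<t_1$.
\end{itemize}

Suppose first that $\spn Q\ne\spn G$. Take $v\ne0$ in $\spn G$ orthogonal to
$Q$. The cone $Q$ meets the relative interior of $G$, so it contains a
combination of the $n_j$, $j\in D$, with all coefficients positive. Hence
$\ip{n_j}v<0<\ip{n_{j'}}v$ for some $j,j'\in D$. Start at a point $x$ with
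$Q(x)=Q$, and follow the orthogonal projection of $v$ onto the tangent spaces of
$M_B$. Near $\bar x$, the function $g^j$ decreases strictly along this curve and
$g^{j'}$ increases at a rate bounded below. If $x$ is close enough to $\bar x$,
then $g^{j'}$ becomes positive. This contradicts ($*$).

Suppose now that $\spn Q=\spn G$. Take $x$ close to $\bar x$ with $Q(x)=Q$.
Since $Q\ne G$, there is $j\in D\setminus I(x)$. Join $x$ to $\bar x$ by a short
$C^1$ curve $\chi$ in $M_B$. Until the first zero of $g^j(\chi)$, the curve lies
in $C$ by ($*$), hence in $F_i$ for all $i\in B$. Then \eqref{e2}, and
\eqref{e1} at the point $\bar x$, give
$|\frac d{dt}g^j(\chi)|\le K|g^j(\chi)|$. So $g^j(\chi)$ never vanishes, whereas
$g^j(\bar x)=0$. This proves (F).

Finally, $(\bar x,n_i)$ is a limit of regular pairs, at which $I(x)=\{i\}$. By
(F), each $n_i$ generates an extreme ray. By \eqref{gen} there are no others.
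\end{proof}

\begin{proposition}\label{chart}
A curved polyhedron is covered by tame charts whose functions do not depend
on $t$.
\end{proposition}

\begin{proof}
Interior points need no functions. At $\bar x\in\partial C$ take the $g^i$ of
Definition~\ref{curved}. Their gradients are positively independent near
$\bar x$, and a family which is dependent at a point near $\bar x$ is dependent
at $\bar x$. It thus suffices to prove \eqref{tame} near $\bar x$ when
$\{n_i\}_{i\in J}$ is dependent.

Let $v=\sum_{i\in J}n_i$. Take $\eps>0$ such that every face of $N_C(\bar x)$
within distance $2\eps$ of $v$ contains $v$. Given $x\in C$, let $y$ minimize
$-\sum_{i\in J}g^i(y)+\eps|y-x|$ over the part of $C$ in a small closed ball
around $\bar x$. Then $\eps|y-x|\le\sum_{i\in J}|g^i(x)|$, so $y\to\bar x$ as
$x\to\bar x$. For $x$ near $\bar x$ we get
$\sum_{i\in J}\nabla g^i(y)\in N_C(y)+\eps B_n$, and by \eqref{mf},
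$d(v,Q(y))\le2\eps$. The face $Q(y)$ therefore contains $v$, hence every $n_i$
with $i\in J$. So $J\subset I(y)$. By (R) the gradients in $J$ are dependent at
$y$, and thus $s(\nabla g^i(x):i\in J)\le K|y-x|$.
\end{proof}

If $C$ is covered by such charts, finitely many relatively compact subcharts
cover it. Theorem~\ref{main} and \eqref{mf} then give \eqref{weak} with one
$\kappa$ for all problems. Together with the three propositions, this proves our
main result.

\begin{theorem}\label{class}
For a body $C\subset\R^n$ the following are equivalent.
\begin{itemize}
\item[(i)] The Maximum Principle holds on $C$, in the sense of
Definition~\ref{holds}.
\item[(ii)] $C$ is a curved polyhedron.
\item[(iii)] $C$ is covered by tame charts whose functions do not depend on $t$.
\end{itemize}
In that case all the conclusions of Theorem~\ref{main} hold for every problem on
$C$ satisfying H3.
\end{theorem}

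In particular, the principle holds on every convex polytope with interior
points, and it fails on a truncated circular cone with its vertex. On a body
with $C^1$ boundary it holds exactly when the boundary is $C^{1,1}$.

\section{Examples}

\noindent{\bf Two cylinders.} The example in \cite{PFS} is an intersection of
two balls. Replace the balls by cylinders:
$$\psi^1=x^2+z^2-1,\qquad\psi^2=y^2+z^2-1 .$$
The set is a convex body, the active gradients are positively independent, and
$$0\le\ip{\nabla\psi^1}{\nabla\psi^2}=4z^2\le|\nabla\psi^i|^2 .$$
So \eqref{dd} holds with $\rho=1$. At $(0,0,1)$ the normal cone is a ray, and a
curved polyhedron would be smooth near such a point. But the edge points
$(a,a,\sqrt{1-a^2})$ accumulate there. Hence the Maximum Principle does not hold
on this set. The problem built in Proposition~\ref{nec} has convex velocity sets
and compact end point sets, and it has a solution for which the conclusions of
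\cite[Theorem 4.1]{PFS} fail, even without the slackness and sign conditions.

\medskip
\noindent{\bf A vanishing facet.} Small angles are not the only obstruction. Let
$$C=\{x\ge0,\ y\ge0,\ x+y\ge z^2\}\cap B_3 .$$
Near the origin, the angles between the three gradients stay away from $0$ and
$\pi$. The extreme rays of $N_C(0)$ are generated by $(-1,0,0)$ and $(0,-1,0)$,
while the regular normals $(-1,-1,2z)$ tend to a third direction. So $C$ is not
a curved polyhedron, and the principle fails on it.

\medskip
\noindent{\bf Beyond constant rank.} Let $\Pi(\alpha)$, $\alpha\in[0,1]$, be
convex pentagons in the plane, with four fixed vertices and a fifth which moves
smoothly and injectively. Put
$$C=\{(hw,h,\alpha):w\in\Pi(\alpha),\ 0\le h\le1,\ 0\le\alpha\le1\}
\subset\R^4 .$$
Its five sides have the form $\ip{a_i(\alpha)}y\le0$, where $y\in\R^3$ collects
the first three coordinates. Off the axis $y=0$, at most two sides are active,
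they are adjacent, and all active gradients are independent. On the axis the
five sides are active, with gradients $(a_i(\alpha),0)$, any three of which are
independent. So (F) and (R) hold, and the Maximum Principle holds on $C$.

Suppose that near an axis point with $0<\alpha<1$ the set had a $C^1$
description whose gradients are positively independent and of constant rank. The
rank would be $3$. By the rank theorem, the tangent cones along a curve through
that point would be linearly isomorphic. They have five facets, so the curve
would lie in the axis, and the pentagons would be projectively equivalent for an
interval of $\alpha$. This is impossible: four vertices determine a projective
map, so each equivalence class contains finitely many $\Pi(\alpha)$.

\medskip
\noindent{\bf The sign condition at a jump.} Let $C$ be a regular hexagon with a
vertex at $0$. There $\psi^i=\ip{n_i}x$, $i=1,2$, with $|n_i|=1$ and
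$\ip{n_1}{n_2}=1/2$, so \eqref{dd} holds with $\rho=1/2$. Take $C_0=\{0\}$,
$C_T=\R^2$, $U=[-1,1]^2$ and
$$f=(2+u_1)n_1+(2+u_2)n_2,\qquad\phi(x)=-\ip{n_1-3n_2}x .$$
The state stays at $0$, so $\hat u=0$ is optimal. Condition f) forces $p=0$
a.e., while a) and g) give, after scaling, $p(T)=n_1-3n_2$. By c), $\eta^1$ is
the unit mass at $T$. However, $\ip{n_1}{p(T)}=-1/2$. Thus the restriction to
continuity points in e) cannot be dropped, and the sign conditions stated in
\cite{PFS,CZ,BBR} should be read with it. The jump law does hold, since
$(P_{n_1}P_{n_2})^k\to0$.

\end{document}
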